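# From Cost-Sensitive Classification to Bounds on All F-measures, with an Optimal Number of Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The F-measure combines precision and recall through a parameter β, and is commonly optimized by training classifiers with different class costs. Bascol et al. (2019) bound the optimal F-measure, for one β, by a cone whose height grows linearly with the distance to a trained cost. We prove a bound in which this linear term is replaced by a prescribed relative error ε, and which holds for all β simultaneously. Let $K_\varepsilon$ be the smallest number of classifiers reaching this accuracy on a sample of size $m$. Without knowing $K_\varepsilon$, our algorithm **STRIDE** obtains the bound after training $O(K_\varepsilon\log\log(m/\varepsilon))$ models. We show that this is optimal up to a constant factor, even for randomized algorithms. The same method attains the optimal competitive ratio for approximating a convex Pareto curve by weighted sums, closing a gap left by Daskalakis, Diakonikolas and Yannakakis (2016).

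## 1 Introduction

The $F_\beta$-measure is a standard criterion for classification with imbalanced classes. Small values of β favor precision and large values favor recall. The right value depends on the application and is often unknown at training time. It is then useful to have a set of models that contains a nearly optimal one for every β, together with a proof that it does.

Methods that work with a restricted hypothesis class often reduce the problem to cost-sensitive classification. Parambath et al. (2014) train one model at each point of a grid of costs. Bascol et al. (2019) sharpen their analysis. For a model with error profile $\boldsymbol e$, trained at cost parameter $t$ with sub-optimality $\varepsilon_1$, they obtain

$$F_\beta^\star\le F_\beta(\boldsymbol e)+\Phi_{\boldsymbol e}\,\varepsilon_1+\Phi_{\boldsymbol e}\,(e_2-e_1-M)(t^\star-t).\tag{1}$$

Here $t^\star=F^\star_\beta$ is the optimal F-measure, $1/\Phi_{\boldsymbol e}$ is the denominator of $F_\beta(\boldsymbol e)$, and $M$ is an extreme value of $e_2-e_1$ over better profiles. This cone concerns one β. Its last term is of first order in the spacing of the costs, and the associated algorithm CONE comes with no guarantee of needing fewer models than a grid. Faster searches include bisection (Narasimhan et al., 2015; Mao et al., 2025), the method of Dinkelbach (1967), and its recent refinements (Chen et al., 2025; arXiv:2612.46638). They too optimize a single ratio, hence a single β.

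Covering all β amounts to approximating a convex curve (Flach and Kull, 2015). The classical tool is the Chord rule, which calls the optimizer at the weight where two known solutions tie (Eisner and Severance, 1976; Rote, 1992). The work closest to ours is its analysis by Daskalakis et al. (2016). For two objectives with values in $[2^{-N},2^N]$, put $L=N+\log(1/\varepsilon)$. They prove that Chord uses, in the worst case, $\Theta(L/\log L)$ times as many calls as the best approximation has points. They also prove that every algorithm loses a factor $\Omega(\log L)$. We know of no published algorithm that closes this exponential gap.

Our contributions are the following:

- We replace the last term of (1) by $\varepsilon F^\star_\beta$, for all β at once, under a condition that one additional model per interval of costs can check (Proposition 1).
- We reach this condition with $O(K_\varepsilon\log\log(m/\varepsilon))$ models, also when the learner is sub-optimal. This is our main result (Theorem 1).
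- We prove a matching lower bound for randomized algorithms (Theorem 2).
- We obtain the optimal ratio $O(\log L)$ in the model of Daskalakis et al. (Theorem 3).

The algorithm combines the Chord rule with bisection on a logarithmic scale, a familiar device in approximation schemes (e.g., Hassin, 1992). The new ingredient is a growth property, Proposition 2, which identifies the quantity to bisect.

Section 2 derives the bounds. Section 3 presents their geometry and the algorithm. Section 4 studies tightness, and Section 5 concludes. Two proofs are given in the supplementary material at the end.

## 2 Theoretical Bounds

### 2.1 Notations

We fix a sample of $m\ge2$ examples, with a proportion $P>0$ of positives, and an accuracy $\varepsilon\in(0,1/2]$. For a classifier $h$ in the class $\mathcal H$, let $y_h$ be the proportion of the sample made of true positives, and $z_h$ the proportion predicted positive. Thus $0\le y_h\le z_h\le1$, and the error profile is $\boldsymbol e=(P-y_h,\;z_h-y_h)$. We assume that $\mathcal H$ contains the all-negative classifier $h_\varnothing$ and some $h$ with $y_h>0$.

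For $\beta>0$ and $\kappa=1+\beta^2$, we write

$$\Phi_h=\frac1{\beta^2P+z_h},\qquad F_\beta(h)=\kappa\,y_h\Phi_h,\qquad F_\beta^\star=\max_{h\in\mathcal H}F_\beta(h).$$

Let a false positive cost $c\in[0,1]$ and a false negative cost $1-c$. The weighted error of $h$ is then $(1-c)P-\ell_h(c)$, where

$$\ell_h(c)=y_h-cz_h .$$

For $c\ge 0$ we put

$$g(c)=\max_{h}\ell_h(c),\qquad g_\varepsilon(c)=\max_h\big[(1-\varepsilon)y_h-cz_h\big]=(1-\varepsilon)\,g\Big(\frac c{1-\varepsilon}\Big).$$

Both functions are convex, nonincreasing and nonnegative, and $g_\varepsilon\le g$.

The class is accessed through a learner of sub-optimality $\xi\ge0$. Given $c$, it returns a model $h_c\in\mathcal H$ with $\ell_{h_c}(c)\ge g(c)-\xi$. We write $\ell_c,y_c,z_c$ for the quantities attached to $h_c$. The learner does not depend on β. The notation of (1) corresponds to $t=\kappa c$ and $\varepsilon_1=\kappa\xi$.

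**Definition 1.** *A set $\mathcal M\subseteq\mathcal H$ is an ε-menu if $\max_{h\in\mathcal M}F_\beta(h)\ge(1-\varepsilon)F^\star_\beta$ for every $\beta>0$. The smallest size of an ε-menu is denoted by $K_\varepsilon$.*

Any procedure that collects an ε-menu from the learner makes at least $K_\varepsilon$ calls, even if it knows $\mathcal H$.

### 2.2 Pseudo-linearity for all β

The reduction of Parambath et al. (2014) rests on the identity

$$F_\beta(h)-\kappa c=\kappa\,\Phi_h\big(\ell_h(c)-\beta^2Pc\big).\tag{2}$$

It allows us to eliminate β. For $\mathcal M\subseteq\mathcal H$ and $\zeta\ge0$, consider the condition

$$\max_{h\in\mathcal M}\ell_h(c)\ge g_\varepsilon(c)-\zeta\qquad\text{for all }c\in[0,1].\tag{3}$$

**Lemma 1.** *(i) Under (3), for every $\beta>0$ some $h\in\mathcal M$ satisfies $(1-\varepsilon)F^\star_\beta\le F_\beta(h)+\kappa\Phi_h\zeta$.*

*(ii) An ε-menu containing $h_\varnothing$ satisfies (3) with $\zeta=0$.*

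*Proof.* (i) Take $c=(1-\varepsilon)F^\star_\beta/\kappa\in[0,1]$. A maximizer of $F_\beta$ has $(1-\varepsilon)y-cz=\beta^2Pc$. So some $h\in\mathcal M$ has $\ell_h(c)\ge\beta^2Pc-\zeta$, and (2) gives the claim.

(ii) Suppose that (3) fails. By continuity it fails at some $c>0$. Its left side is nonnegative, so we can choose $\beta>0$ with $\max_{\mathcal M}\ell_h(c)<\beta^2Pc<g_\varepsilon(c)$. These two inequalities mean that $\max_{\mathcal M}F_\beta<\kappa c<(1-\varepsilon)F^\star_\beta$, a contradiction. ∎

### 2.3 Bounds on the optimal F-measures

**Step 1: a bound between two trained costs**

Fix a tolerance $\tau\ge0$. A *cell* is an interval $[l,r]\subseteq[0,1]$, with $l<r$, at whose endpoints models have been trained. If the lines $\ell_l$ and $\ell_r$ meet at exactly one point of $(l,r)$, we call this point $s$ and put $s'=s/(1-\varepsilon)$.

The cell is *settled* if one of the following conditions, examined in order, holds:

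(a) there is no such point $s$;

(b) $s\le\varepsilon/m$;

(c) $s'\ge r$;

(d) the model trained at $s'$ satisfies $(1-\varepsilon)y_{s'}-sz_{s'}\le\ell_l(s)+\tau$.

We claim that on a settled cell

$$\max(\ell_l,\ell_r)\ge g_\varepsilon-\xi-\tau.\tag{4}$$

At $l$ and $r$, this follows from the guarantee of the learner. The right side is convex and the left side is affine except at $s$. So case (a) is done, and in the other cases it suffices to check (4) at $s$. There we have

$$\ell_l(s)=\ell_r(s)\ge\ell_r(r)\ge g(r)-\xi\ge-\xi.\tag{5}$$

In case (b), inequality (5) covers the classifiers with $y_h=0$. Any other classifier has $\varepsilon y_h\ge\varepsilon/m\ge s$, so that

$$\ell_l(s)\ge\ell_l(l)-s\ge y_h-lz_h-\xi-s\ge(1-\varepsilon)y_h-sz_h-\xi .$$

In case (c), $g_\varepsilon(s)=(1-\varepsilon)g(s')\le g(r)$, and (5) applies. In case (d),

$$g_\varepsilon(s)=(1-\varepsilon)g(s')\le(1-\varepsilon)y_{s'}-sz_{s'}+\xi\le\ell_l(s)+\tau+\xi .$$

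This proves (4). With Lemma 1(i), we obtain the following bound.

**Proposition 1.** *Suppose that settled cells cover $[0,1]$. Then, for every $\beta>0$, one of the models $h$ trained at their endpoints satisfies*

$$F^\star_\beta\le F_\beta(h)+\Phi_h(\varepsilon_1+\kappa\tau)+\varepsilon F^\star_\beta .\tag{6}$$

With $\tau=0$, the term due to the learner has the same form as in (1), and the hypothesis can be checked without knowing $\varepsilon_1$.

**Step 2: location of the unsettled cells**

We now assume $\tau\ge2\xi$ and compare the cells with an optimal menu. Put $\theta=\sqrt{1-\varepsilon}$ and $\eta=1-\theta$. Call a classifier $h_*$ *accurate at $c$* if

$$\ell_{h_*}(c)\ge\theta y_h-cz_h\qquad\text{for all }h\in\mathcal H.$$

**Lemma 2.** *The interval $[0,1]$ can be divided into at most $3K_\varepsilon+5$ closed intervals, called pieces, on each of which a single classifier is accurate.*

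*Proof.* Add $h_\varnothing$ to an optimal ε-menu, and let $G$ be the maximum of the corresponding lines. By Lemma 1(ii), $G(c)\ge\theta^2y_h-cz_h$ for all $h$ and all $c\in[0,1]$. The kinks of $G$, together with 0 and 1, form at most $K_\varepsilon+2$ nodes. For each node σ, let

$$W_\sigma=\{h:\ \theta y_h-\sigma z_h>G(\sigma)\}.$$

If this set is nonempty, add to the menu one of its members with smallest $z$ and one with largest $z$.

If $h$ lies in no $W_\sigma$, then $G(c)\ge\theta y_h-cz_h$ at every node, hence on $[0,1]$. If $h\in W_\sigma$, then $z_h$ is a convex combination of the $z$-values of the two added members. The same combination $\bar y$ of their $y$-values satisfies

$$\theta\bar y>G(\sigma)+\sigma z_h\ge\theta^2y_h .$$

So at every $c$, one of their two lines is at least $\bar y-cz_h\ge\theta y_h-cz_h$.

In the enlarged menu, each classifier is therefore accurate wherever its line is highest. There are at most $3K_\varepsilon+5$ lines. ∎

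Consider an unsettled cell $[l,r]$. It satisfies $l<s<s'<r$ and

$$\theta^2y_{s'}-sz_{s'}>\ell_l(s)+\tau .$$

Let $h_*$, with line $\ell_*(c)=y_*-cz_*$, be accurate at both $s$ and $s'$. Put $E=\ell_*(s)-\ell_l(s)-\tau$. Accuracy at $s$, applied to $h_{s'}$, gives

$$E>\theta\eta\,y_{s'} .$$

Accuracy at $s'$, multiplied by $\theta^2$, gives $\theta^2y_*-sz_*\ge\theta^3y_{s'}-sz_{s'}$, and so

$$E>(1-\theta^2)y_*-\theta^2\eta\,y_{s'} .$$

Adding θ times the first inequality to the second yields $E>\eta y_*$. Hence

$$\ell_*(s)-\ell_l(s)=\ell_*(s)-\ell_r(s)>\eta y_*+2\xi.\tag{7}$$

*Left side.* Suppose that $h_*$ is accurate on $[l_0,s']$, where $l_0\le l$. The affine function $\ell_*-\ell_l$ has slope $\Delta=z_l-z_*$. It is at most ξ at $l$ and at least $-\eta y_l$ at $l_0$. With (7), this gives

$$\Delta(s-l)>\eta y_*+\xi,\qquad\Delta(l-l_0)\le\eta y_l+\xi .$$

In particular $\Delta>0$. Inequality (7) also gives $y_l<y_*+s\Delta$. Therefore

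$$\Delta(l-l_0)\le\eta y_*+\xi+\eta s\Delta<\Delta(s-l+\eta s)\le\Delta(s'-l),$$

that is, $l-l_0<s'-l$.

*Right side.* Suppose that $h_*$ is accurate on $[s,r_0]$, where $r_0\ge r$. The function $\ell_*-\ell_r$ has slope $-\Delta$, where now $\Delta=z_*-z_r$. It is at most ξ at $r$ and at least $-\eta y_r$ at $r_0$, so that

$$\Delta(r-s)>\eta y_*+\xi,\qquad\Delta(r_0-r)\le\eta y_r+\xi .$$

This function is thus decreasing. It is positive at $s$, so its value $y_*-y_r$ at 0 is positive. It follows that $r_0-r<r-s$.

If the cell lies within one piece, both conclusions apply, with $l_0$ and $r_0$ the ends of the piece. The cell is then longer than one third of the piece. Let $\mathcal B$ consist of the boundaries between pieces and the two trisection points of each piece. We have proved the following growth property.

**Proposition 2.** *If $\tau\ge2\xi$, there is a set $\mathcal B$ of at most $9K_\varepsilon+14$ costs such that, for every unsettled cell $[l,r]$:*

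1. *the interval $(l,r)$ meets $\mathcal B$;*
2. *if $0\le l_0\le l$ and $(l_0,s')$ misses $\mathcal B$, then $s'-l>l-l_0$;*
3. *if $r\le r_0\le1$ and $(s,r_0)$ misses $\mathcal B$, then $r-s>r_0-r$.*

## 3 Geometric Interpretation, STRIDE

### 3.1 Lines and rays

Draw each classifier as the line $\ell_h$. By (2), this line meets the ray $c\mapsto\beta^2Pc$ at abscissa $F_\beta(h)/\kappa$. Changing β rotates the ray, and the region above the graph of $g$ is unreachable along every ray. A cone locates the boundary of this region along one ray. Proposition 1 locates it along all of them.

The point $s$ is the cost that the Chord rule would try next. That rule is slow when $s$ stays close to one end of the cell, since each call then removes little. Proposition 2 says that, until a point of $\mathcal B$ is passed, each such step is longer than everything already removed on its side. The length of the next step thus lies between a known lower bound and the width of the cell. We can search this range by bisection on a logarithmic scale.

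### 3.2 A bound-inspired algorithm

The algorithm below uses neither β nor $K_\varepsilon$.

```
Input: sample size m, learner, accuracy ε, tolerance τ.
Train models at costs 0 and 1, then call Refine(0, 1).
Return all trained models.

Refine(l, r):
    if [l, r] is settled: return      (at most one call, at s')
    U = r − l;   dL = s' − l;   dR = r − s
    if dL ≤ dR:  q = l + sqrt(dL · U)
    else:        q = r − sqrt(dR · U)
    train models at s and q, and keep the model trained at s'
    cut [l, r] at s, s' and q
    call Refine on each resulting cell
```

*Figure 1: the **STRIDE** algorithm.*

An unsettled cell has at most four children. If $S$ unsettled cells are met, the number of calls is at most $2+(1+4S)+2S=6S+3$.

Every cell inside $[s,s']$ is settled by one of (a)–(c). The intervals $(s,s')$ of distinct unsettled cells are therefore disjoint. They lie in $[\varepsilon/m,1]$ and satisfy $\ln(s'/s)\ge\varepsilon$. Whatever τ and ξ are, it follows that

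$$S\le\varepsilon^{-1}\ln(m/\varepsilon).\tag{8}$$

### 3.3 Number of trained models

**Step 1: length of a chain**

A *chain* is a sequence $[l_0,r_0]\supset\dots\supset[l_n,r_n]$ of unsettled cells, each a child of the previous one. Put $U_i=r_i-l_i$. Each step $i<n$ is of one of two kinds:

- A *left move* has $l_{i+1}\ge s_i'$. Its *stride* is $d_i=s_i'-l_i$ and its *offset* is $l_i-l_0$.
- A *right move* has $r_{i+1}\le s_i$. Its stride is $d_i=r_i-s_i$ and its offset is $r_0-r_i$.

**Lemma 3.** *Let $Q\ge4$. Suppose that each move of a chain has stride at least $U_i/Q$ and at least one quarter of its offset. Then $n\le2\log_2\log_2Q+O(1)$.*

*Proof.* By symmetry it suffices to count left moves. Let step $i$ be one, and put $\rho_i=U_i/d_i\ge1$ and $x=l_{i+1}-l_0\ge d_i$. We claim that

$$U_{i+1}/x\le\sqrt{\rho_i}.\tag{9}$$

If $d_i\ge U_i/2$, then $U_{i+1}\le d_i\le x$ and (9) holds. Otherwise, since $d_L+d_R\ge U$, the algorithm cuts at $q=l_i+\sqrt{d_iU_i}$. If the child lies to the left of $q$, then $U_{i+1}\le\sqrt{d_iU_i}$ and $x\ge d_i$. If it lies to the right, then $U_{i+1}\le U_i$ and $x\ge\sqrt{d_iU_i}$. Both cases give (9).

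Any later left move $j$ has $d_j\ge x/4$ and $U_j\le U_{i+1}$. Hence $\rho_j\le4\sqrt{\rho_i}$, or equivalently

$$\rho_j/16\le\sqrt{\rho_i/16}.$$

The first left move has $\rho\le Q$. After at most $\lceil\log_2\log_2Q\rceil$ further left moves, we reach one with $\rho_i\le32$. Each subsequent left move removes a length at least $d_i/4\ge U_i/128$, so at most 128 remain. ∎

**Step 2: number of chains**

Assume $\tau\ge2\xi$. To each unsettled cell met by the algorithm, associate the set $\mathcal B\cap(l,r)$, which is nonempty by Proposition 2. Two cells are nested or have disjoint interiors, so these sets are nested or disjoint. There are therefore fewer than $2|\mathcal B|$ distinct sets.

Cells that share a set are nested, and any cell between two of them has the same set. So they form a chain, in which $(l_0,l_n]$ and $[r_n,r_0)$ miss $\mathcal B$. A left move of this chain has $s_i'\le l_n$, and a right move has $s_i\ge r_n$. By Proposition 2, every stride exceeds its offset. Every stride is also at least

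$$s_i'-s_i\ge\varepsilon s_i>\varepsilon^2/m .$$

Lemma 3 applies with $Q=m/\varepsilon^2$, and gives $S=O(K_\varepsilon\log\log(m/\varepsilon))$. At termination, settled cells cover $[0,1]$. Together with (8) and Proposition 1, this proves our main result.

**Theorem 1.** *For every sample, class $\mathcal H$, $\varepsilon\in(0,1/2]$ and $\tau\ge0$, **STRIDE** stops after $O(\varepsilon^{-1}\log(m/\varepsilon))$ calls. For every $\beta>0$, one of its models $h$ satisfies*

$$F^\star_\beta\le F_\beta(h)+\Phi_h(\varepsilon_1+\kappa\tau)+\varepsilon F^\star_\beta .$$

*If $\tau\ge2\xi$, the number of calls is*

$$O\big(K_\varepsilon\log\log(m/\varepsilon)\big).$$

*The implied constants are absolute.*

With an exact learner and $\tau=0$, the output is an ε-menu. With a sub-optimal learner and $\tau=2\xi$, the middle term is $3\Phi_h\varepsilon_1$. A standard estimate of $K_\varepsilon$ (Supplement A) gives a worst-case bound.

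**Corollary 1.** *We always have $K_\varepsilon=O(\varepsilon^{-1/2}\log m)$. Hence, if $\tau\ge2\xi$, **STRIDE** makes $O(\varepsilon^{-1/2}\log m\,\log\log(m/\varepsilon))$ calls.*

These results also cover the multi-class micro-averaged F-measure with a background class. One lets $y_h$ count the correct non-background predictions and $z_h$ all non-background predictions. The proofs are unchanged.

## 4 Tightness of the Bounds

We now show that the factor $\log\log m$ must be paid for each classifier of the menu. As in the lower bound of Daskalakis et al. (2016), the difficulty is a search over scales. We hide many independent searches in one instance and allow the procedure to be randomized.

### 4.1 A family of hard instances

Let $m$ be large, let $m^{-0.9}\le\varepsilon\le1/2$, and let $k\ge1$ be an integer with $\varepsilon k(k-1)\le m^{-0.01}$. Set

$$T=\lfloor\tfrac12\log_2\log_2m\rfloor,\quad u=10T,\quad B=20T,\quad Z=B^{2^T},\quad y_0=\lceil T/\varepsilon\rceil .$$

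For large $m$ we have $T\ge2$ and $Z\le m^{0.01}$.

The sample has $\lfloor m/2\rfloor$ positives. In this section $y$ and $z$ are counts. The point $(z,y)$ stands for the classifier that accepts the first $y$ positives and the first $z-y$ negatives, so a model reveals nothing beyond its point.

Let $|j|$ be the number of ones in the binary expansion of $j$. Put $O_1=(y_0,y_0)$. For $\nu=1,\dots,k$ and $0\le j<2^T$, define

$$p_\nu(j)=O_\nu+\big(kZB^{-j},\ (k-\nu)ZB^{-j}+u-|j|\big),\qquad O_{\nu+1}=p_\nu(0).$$

These are integer points with $0\le y\le z\le y_0+k^2Z\le\lfloor m/2\rfloor$, so they define classifiers.

Draw independent, uniformly distributed odd integers $i_1,\dots,i_k$ in $[0,2^T)$, written with $T$ bits. A *truncation* of $i_\nu$ keeps some number of leading bits, from 0 to $T$, and sets the others to zero. *Block* ν consists of $O_\nu$ and the points $p_\nu(j)$ with $j$ a truncation of $i_\nu$. The class $\mathcal H$ consists of $h_\varnothing$ and the $k$ blocks. The learner is exact and breaks ties in favor of the smallest $z$.

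With $\lambda_\nu=(ck-k+\nu)Z$, we have

$$\ell_{p_\nu(j)}(c)-\ell_{O_\nu}(c)=u-|j|-\lambda_\nu B^{-j}.\tag{10}$$

If $\lambda_\nu<1$, the unique best point of block ν is $O_{\nu+1}$. If $\lambda_\nu\ge Z$, it is $O_\nu$. For $c<1$, exactly one block has $0\le\lambda_\nu<Z$, and we call it *active*. Then $O_\nu$ beats $h_\varnothing$ and the other points of the earlier blocks, while $O_{\nu+1}$ beats the other points of the later blocks. So the answer lies in the active block. For $c=1$, the answer is $h_\varnothing$.

### 4.2 Evaluation of the number of calls

**A small menu exists.** Take $O_1,\dots,O_{k+1}$ and the points $p_\nu(i_\nu)$. Any other point of block ν has its $z$ between those of $p_\nu(i_\nu)$ and $p_\nu(0)$. It lies at most $T\le\varepsilon y_0\le\varepsilon y$ above the segment joining them. So (3) holds with $\zeta=0$, and $K_\varepsilon\le2k+1$.

**Every menu contains each $p_\nu(i_\nu)$.** Choose $c$ with $\lambda_\nu=B^{i_\nu}$. Then (10) is negative for $j<i_\nu$. Every classifier other than $p_\nu(i_\nu)$ therefore has value at most $\ell_{O_\nu}(c)$, while $p_\nu(i_\nu)$ exceeds this value by at least $u-T-1=9T-1$. On the other hand, all points satisfy $y\le y_0+u+k(k-1)Z$, so

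$$\varepsilon y\le(T+1)+5T+1<9T-1.$$

Without $p_\nu(i_\nu)$, condition (3) with $\zeta=0$ fails at $c$. Lemma 1(ii) gives the claim.

**A call reveals few bits.** Let block ν be active. If $\lambda_\nu<1$, the answer is known in advance. Otherwise write $B^a\le\lambda_\nu<B^{a+1}$, with an integer $0\le a<2^T$. We disclose to the procedure the leading bits of $i_\nu$, up to and including the first that differs from the corresponding bit of $a$. This determines the answer:

- If $i_\nu=a$, the whole block is known.
- If $i_\nu<a$, then (10) is negative for all truncations, and the answer is $O_\nu$.
- If $i_\nu>a$, the truncation $j$ ending at the differing bit satisfies $j\ge a+1$, so $\lambda_\nu B^{-j}<1$. Every larger truncation has at least one more nonzero bit, and is strictly worse than $j$.

Since $i_\nu$ is odd, $p_\nu(i_\nu)$ is returned only when all its $T-1$ random bits have been disclosed. Given the past, the undisclosed random bits are independent and uniform. A call therefore discloses at most two new random bits in conditional expectation. Success with probability $1/2$ requires at least $k(T-1)/2$ disclosed random bits in expectation, hence at least $k(T-1)/4$ calls in expectation. Averaging over the instances gives the following result.

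**Theorem 2.** *Let $m$ be sufficiently large, $m^{-0.9}\le\varepsilon\le1/2$, $k\ge1$ and $\varepsilon k(k-1)\le m^{-0.01}$. Consider a possibly randomized procedure that accesses $\mathcal H$ only through an exact learner. Suppose that, on every instance, the models it receives form an ε-menu with probability at least $1/2$. Then on some instance with $k\le K_\varepsilon\le2k+1$, its expected number of calls is $\Omega(K_\varepsilon\log\log m)$.*

This matches Theorem 1 throughout the stated range. The case $k=1$ covers every admissible ε. For small ε, the range of $k$ comes within a factor $O(m^{0.005}\log m)$ of the largest possible $K_\varepsilon$, by Corollary 1.

### 4.3 Comparison with the Chord rule

The Chord rule alone is exponentially worse in our setting. Take $k=1$ and replace the block by $O_1$ and the points

$$p(j)=O_1+(B^{n-j},\,u-j),\qquad 0\le j<n,$$

with $u=10n$, $B=20n$ and $y_0=\lceil n/\varepsilon\rceil$. This fits in the sample for some $n=\Theta(\log m/\log\log m)$. As above, $K_\varepsilon\le3$ and every menu contains $p(n-1)$. Let the learner return $O_1$ at $c=1$ and $p(0)$ at $c=0$. The lines of $O_1$ and $p(j)$ meet at $c=(u-j)B^{j-n}$, where the answer is $p(j+1)$. A call where $p(j)$ and $p(j+1)$ tie returns one of these two. Chord therefore needs at least $n$ calls, against $O(\log\log m)$ for **STRIDE**.

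The improvement carries over to the model of Daskalakis et al. (2016). There, an oracle minimizes $p_1+cp_2$ over a compact set $\mathcal P\subset[2^{-N},2^N]^2$, with $N\ge1$. A subset of $\mathcal P$ is an *ε-convex Pareto set* if, for every $c>0$, it contains a point within a factor $1+\varepsilon$ of the minimum. This is equivalent to the usual definition by convex combinations (Diakonikolas and Yannakakis, 2008). Let $\mathrm{OPT}_\varepsilon$ be the smallest size of such a set.

**Theorem 3.** *An ε-convex Pareto set can be found with $O\big(\mathrm{OPT}_\varepsilon\cdot\log(N+\log_2(1/\varepsilon))\big)$ oracle calls.*

The proof is in Supplement B. The ratio matches the lower bound $\Omega(\log N+\log\log(1/\varepsilon))$ of Daskalakis et al.

## 5 Conclusion

We have bounded the optimal F-measure for all β from one set of cost-sensitive models. The number of models exceeds the minimum possible by a doubly logarithmic factor, and no algorithm can avoid this factor.

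Our guarantees, like (1), concern the training sample. The instance-wise count requires an upper bound on the sub-optimality of the learner, although the bound (6) does not. When a single β is fixed in advance and $K_\varepsilon$ is large, a search for that β alone can be cheaper. We have not optimized the constants or run experiments. A natural next question is the optimal ratio with three or more objectives.

## Supplementary Material

### A. Proof of Corollary 1

We use the classical quadratic estimate for convex curves (see Rote, 1992). Consider the increasing part of the upper concave hull of the points $(z_h,y_h)$. The maximum defining $g_\varepsilon(c)$ is always attained at one of its vertices. At each vertex other than the origin, both $y$ and the slope of the incoming edge lie in $[1/m,1]$.

Group these vertices by the integer parts of the logarithms of these two quantities in base $1+\sqrt\varepsilon$. Both quantities are monotone along the hull, so there are $O(\varepsilon^{-1/2}\log m)$ groups, each made of consecutive vertices. Keep the origin and the first and last vertex of each group.

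In a group with first vertex $(z_1,y_1)$, all edges have slopes in some interval $[c,(1+\sqrt\varepsilon)c]$. A vertex $(z,y)$ of the group lies above the chord of the group by at most

$$\sqrt\varepsilon\,c\,(z-z_1)\le\sqrt\varepsilon\,(y-y_1)\le\varepsilon y.$$

The kept vertices thus satisfy (3) with $\zeta=0$, and form an ε-menu by Lemma 1(i). Theorem 1 gives the number of calls. ∎

### B. Proof of Theorem 3

Put $\ell_p(c)=p_1+cp_2$ and $\varphi=\min_p\ell_p$, and let $\ell_c$ be the line returned at $c$. The function φ is concave and nondecreasing, and $\varphi(c)/c$ is nonincreasing.

**Algorithm.** Start from the cell $[l,r]=[\varepsilon4^{-N},4^N/\varepsilon]$. Its two endpoint solutions handle all weights outside it. Indeed, for every $p$,

$$\ell_l(c)\le\varphi(l)\le(1+\varepsilon)p_1\quad(c\le l),\qquad \ell_r(c)/c\le\varphi(r)/r\le(1+\varepsilon)p_2\quad(c\ge r).$$

Call a cell unsettled if $\ell_l$ and $\ell_r$ meet at exactly one point $s\in(l,r)$ and $\ell_l(s)>(1+\varepsilon)\varphi(s)$. One call checks this. On any other cell, concavity gives $\min(\ell_l,\ell_r)\le(1+\varepsilon)\varphi$. Run Refine with $s'=s$ and one additional call and cut at $\sqrt{lr}$. The number of calls is at most linear in one plus the number of unsettled cells, which we now bound.

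**Pieces.** Put $\theta=\sqrt{1+\varepsilon}$. Let $G\le\theta^2\varphi$ be the minimum of the lines of an optimal set. Its kinks in the initial cell and the two ends of that cell are the nodes. For each node σ, let

$$W_\sigma=\{p:\ \theta\ell_p(\sigma)\le G(\sigma)\}.$$

If this set is nonempty, add to the optimal set two of its members $p',p''$ with extreme ratios $p_2/p_1$.

Any $p\in W_\sigma$ equals $\mu'p'+\mu''p''$ with $\mu',\mu''\ge0$. Evaluating at σ gives $G(\sigma)/\theta^2\le(\mu'+\mu'')G(\sigma)/\theta$. Hence $\mu'+\mu''\ge1/\theta$, and $\min(\ell_{p'},\ell_{p''})\le\theta\ell_p$ everywhere. If $p$ lies in no $W_\sigma$, then $G\le\theta\ell_p$ at all nodes, hence on the initial cell. That cell thus splits into $O(\mathrm{OPT}_\varepsilon)$ pieces, each with a point $p^*\in\mathcal P$ whose line satisfies $\varphi\le\ell_*\le\theta\varphi$ on the piece.

**Growth.** On a piece, use the increasing coordinate $w(c)=c/\ell_*(c)$. Since $1/\ell_*=(1-p_2^*w)/p_1^*$, every ratio $\ell_p/\ell_*$ is affine in $w$.

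Let $[l,r]$ be unsettled and let $[l_0,s]$ lie in the piece, with $l_0\le l$. The ratio $\ell_l/\ell_*$ is at least $1/\theta\ge1-(\theta-1)$ at $l_0$, at most 1 at $l$, and greater than θ at $s$. Therefore

$$w(s)-w(l)>w(l)-w(l_0).$$

In the same way, if $[s,r_0]$ lies in the piece and $r_0\ge r$, then

$$w(r)-w(s)>w(r_0)-w(r).$$

Let $\mathcal B$ contain the boundaries of the pieces and their trisection points in the coordinate $w$. As in Proposition 2, the interior of every unsettled cell meets $\mathcal B$. As in Section 3.3, the unsettled cells form $O(\mathrm{OPT}_\varepsilon)$ chains, along each of which $\mathcal B\cap(l,r)$ is constant.

**Length of a chain.** The cut at $\sqrt{lr}$ halves $\ln(r/l)$. So only $O(\log(N+\log_2(1/\varepsilon)))$ cells of a chain have $r>2l$. Discard them, and let $[l_0,r_0]$ be the first remaining cell.

On $[l_0,r_0]$, each derivative $w'=p_1^*/\ell_*^2$ varies by a factor of at most 4. The growth inequalities then show that each stride is at least one quarter of its offset. Moreover,

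$$\ell_l(s)\le\frac sl\,\varphi(s),\qquad\ell_r(s)\le\varphi(r)\le\frac rs\,\varphi(s).$$

An unsettled cell therefore has $s>(1+\varepsilon)l$ and $r>(1+\varepsilon)s$, so each stride is at least $\varepsilon l\ge\varepsilon(r-l)$. Lemma 3, with $Q=2/\varepsilon$, bounds the rest of the chain by $2\log_2\log_2(2/\varepsilon)+O(1)$ cells. Summing over the chains proves the theorem. ∎
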